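\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bv}{\mathbf v}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bpi}{\bm\pi}
\newcommand{\one}{\mathbf 1_n}
\newcommand{\key}{\operatorname{key}}

\title{\bfseries Tight Query Bounds for Fractional Knapsack and\\ Packing Linear Programs using Comparison Oracles}
\author{Claude}
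\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a fractional knapsack with known capacity $B$ and $n$ unknown item values on a grid of resolution $\delta$. A query consists of two price vectors, and reveals only which of the two optimal solutions has the larger weighted sum. Barat, Barman, Das, and Midigeshi (2026) recover the values up to scale with $O(n\log(1/\delta)+B^2)$ queries, provided that the values are distinct and $B$ is below $(n-1)v_{\min}/v_{\max}$ by a small margin. They also prove an $\Omega(n\log(1/\delta))$ lower bound.

We determine the query complexity of their problem, including its leading constant: it is $(1+o(1))\,n\log_3(1/\delta)$. Our algorithm is deterministic, runs in polynomial time, and needs neither assumption. It recovers all the values up to scale whenever $B\le\sum_i v_i/v_{\max}$, and for larger capacities it recovers everything that the oracle can reveal. Moreover, it is optimal at each capacity $B\le n-1$. With $K=2+(1-B/n)\lfloor1/\delta\rfloor$, the query complexity is $\Theta(n\log K)$, and it is $(1+o(1))\,n\log_3K$ as $n,K\to\infty$.

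The same bounds hold for packing linear programs. We also show that $O(n\log(n/\delta))$ queries suffice under random noise of constant rate.
\end{abstract}

\tableofcontents

\section{Introduction}

A buyer with additive values $\bv$ for $n$ divisible items and a budget $B$ responds to prices $\bp\in[0,1]^n$ by solving the fractional knapsack problem
\[
\max_{\bx\in[0,1]^n}\ \bv^\top\bx\qquad\text{s.t.}\qquad \bp^\top\bx\le B .
\]
A seller who sees the optimal solution $\bx^*(\bp)$ can learn about $\bv$ by varying the prices~\cite{ACDKR}. Barat, Barman, Das, and Midigeshi~\cite{BBDM} asked what can be done with ordinal feedback. In their model the seller submits two price vectors $\bp,\bq$ and is told the sign of $\bw^\top\bx^*(\bp)-\bw^\top\bx^*(\bq)$, for an unknown positive vector $\bw$.

The main theorem of~\cite{BBDM} concerns distinct values in $(0,1]$ that are multiples of $\delta$, and capacities satisfying
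\begin{equation}\label{eq:old}
B\le (n-1)\Big(\frac{v_{\min}}{v_{\max}}-\frac{\delta^2}{n^2}\Big).
\end{equation}
Recovering $\bv$ up to scale under these conditions is called the \emph{Knapsack using Comparison Oracle} (KCO) problem. They solve it, almost surely, by a randomized algorithm with $O(n\log(1/\delta)+B^2)$ queries, and show that $\Omega(n\log(1/\delta))$ queries are needed. The two bounds can differ by a factor of order $n/\log n$. In addition, condition~\eqref{eq:old} is restrictive. It is nearly necessary for some value vectors~\cite[Appendix B]{BBDM}, but one item of small value is enough to violate it. For the values $\delta,2\delta,\dots,n\delta$, it requires $B<1$.

\medskip\noindent{\bf Our Results.}
We first identify what can be learned at an arbitrary capacity $B<n$. Let $\tau$ solve $\sum_j\min\{1,v_j/\tau\}=B$, and call $\pi_j=\min\{1,v_j/\tau\}$ the \emph{clearing price} of item $j$. The oracle depends on $\bv$ only through $\bpi$ (Proposition~\ref{prop:only}). We give a deterministic polynomial-time algorithm that computes $\bpi$ exactly, whether or not the values are distinct (Theorem~\ref{thm:main}). This improves on~\cite{BBDM} in three ways.

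\begin{itemize}
\item \emph{Query complexity.} The algorithm always uses $O(n\log(1/\delta))$ queries, and its leading constant is optimal. The deterministic and randomized query complexities of KCO are both $(1+o(1))\,n\log_3(1/\delta)$ (Corollary~\ref{cor:tight}).
\item \emph{Range of capacities.} The vector $\bpi$ is proportional to $\bv$ whenever $B\le\sum_jv_j/v_{\max}$. For the values $\delta,2\delta,\dots,n\delta$, this gives full recovery up to $B=(n+1)/2$. Beyond this threshold, the largest value can be perturbed without affecting any answer.
\item \emph{Optimality at each capacity.} For every $B\le n-1$, computing $\bpi$ takes $\Theta(n\log K)$ queries, where $K=2+(1-B/n)\lfloor1/\delta\rfloor$. Here too the upper and lower bounds have the same leading term, $n\log_3K$.
\end{itemize}

Section~\ref{sec:packing} transfers these results to packing linear programs. Section~\ref{sec:noise} treats a noisy oracle, a direction proposed in~\cite{BBDM}.

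\medskip\noindent{\bf Our Techniques.}
We only query prices whose sum barely exceeds $B$. At such prices every item is packed in full except the \emph{worst} one, which has the least value-to-price ratio. We show that, for any partition of the items into three classes, one comparison reveals the class of the worst item (Section~\ref{sec:probe}). This replaces the item-by-item search responsible for the $B^2$ term in~\cite{BBDM}.

The leading constant needs more work. Asking \emph{which} item is worst uses all three answers of the oracle, whereas comparing a value with a threshold essentially uses only two. We therefore arrange for almost all queries to be of the first kind. Starting from an overestimate of $\bpi$, we run a descending-price auction in which items join in the order of their overpricing (Section~\ref{sec:refine}). Learning this order takes $n\log_3n+O(n)$ queries. The gaps between consecutive items then cost only $O(n)$ queries in total, and the error of the estimate falls by a factor of $n$. After repeating this enough times, we use the grid to finish exactly (Section~\ref{sec:exact}). The unknown scale of the grid is tracked by a greatest common divisor, which changes at most $\log_2(1/\delta)$ times.

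\medskip\noindent{\bf Additional Related Work.}
Amin et al.~\cite{ACDKR} observe entire bundles, and use $O(n\log(1/\delta))$ price queries to learn the value ratios of all items except those bought at every price vector. Proposition~\ref{prop:only} gives an explicit form of this obstruction. Prices of the form $\min\{1,v_j/t\}$ appear in their work, as does the idea of holding the known items at a common value-to-price ratio in order to test an unknown one. The latter idea is also used in~\cite{BBDM}. From~\cite{BBDM} we take the idea of comparing a price vector with a small perturbation of itself, and the embedding of knapsack into packing programs. Balcan et al.~\cite{BDMUV} learn utilities when the budget can also be chosen, and Cohen-Addad et al.~\cite{CA} study optimization when feasible solutions can be compared directly.

We use doubling search~\cite{BY} and search for rationals~\cite{KM,WV} as subroutines. Our repeated auctions are in the spirit of $\varepsilon$-scaling~\cite{Ber}, and our accounting for gaps is similar to that in compact encodings of sorted sets~\cite{Eli}.

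\section{Notation and Preliminaries}

Let $n\ge2$ and $N=\lfloor1/\delta\rfloor\ge2$. Scaling $\bv$ does not change any optimal solution, so we divide by $\delta$ and assume that $\bv\in[N]^n$. Values may coincide. We assume $0<B<n$, since for $B\ge n$ every item is packed at all prices. We take $B$ to be rational, and polynomial time means polynomial in $n$, $\log N$, and the bit length of $B$. The oracle is
\[
\mathcal O_{\bw}(\bp,\bq)=\operatorname{sign}\big(\bw^\top\bx^*(\bp)-\bw^\top\bx^*(\bq)\big)\in\{-1,0,1\},\qquad \bp,\bq\in[0,1]^n,
\]
where $\bw\in\mathbb R^n_{>0}$ is unknown and $\bx^*$ is the greedy optimal solution, with ties broken by an unknown fixed order of the items. We write $\log$ for $\log_2$, and compare pairs lexicographically. Throughout,
\[
c=\frac{\max\{n-B,\,1\}}{n},\qquad K=2+cN .
\]

The function $F(t)=\sum_j\min\{1,v_j/t\}$ is continuous, equals $n$ on $(0,v_{\min}]$, and then decreases strictly to $0$. Hence the following definition makes sense for every positive real vector $\bv$.

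\begin{definition}[Clearing Prices]
The \emph{threshold} $\tau$ is the unique solution of $F(\tau)=B$. The \emph{clearing price vector} $\bpi$ is given by $\pi_j=\min\{1,v_j/\tau\}$. In particular, $\|\bpi\|_1=B$.
\end{definition}

\begin{remark}\label{rem:full}
We have $\tau\ge v_{\max}$ if and only if $B\le F(v_{\max})=\sum_jv_j/v_{\max}$. In this case $\bpi=\bv/\tau$. Since $\sum_jv_j\ge nv_{\min}$, condition~\eqref{eq:old} implies this inequality. Thus computing $\bpi$ solves KCO.
\end{remark}

\section{Clearing Prices using Comparison Oracle}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, for every $\bv\in[N]^n$ and every capacity $0<B<n$, computes $\bpi$ using at most
\[
n\log_3K+O\!\left(n\Big(1+\log\log K+\frac{\log K}{\log n}\Big)\right)
\]
comparison queries. This bound is always $O(n\log K)$, and hence $O(n\log(1/\delta))$. If $B\le\sum_jv_j/v_{\max}$, and in particular on every KCO instance, the output is a positive multiple of $\bv$.
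\end{theorem}

The algorithm has three components.
\begin{itemize}
\item A \emph{probe} answers a three-way question about the worst item with one query (Lemma~\ref{lem:probe}).
\item The first phase repeatedly reduces the error of an estimate of $\bpi$ by a factor of $n$, at a cost of $n\log_3n+O(n)$ probes each time (Lemma~\ref{lem:refine}).
\item The second phase starts when the average error is at most $k\le2n$ grid steps. It finds $\bpi$ with about $n\log_3k$ further probes (Lemma~\ref{lem:exact}).
\end{itemize}

\subsection{Probing the Worst Item}\label{sec:probe}

Call $\bp\in(0,1]^n$ \emph{admissible} if $\|\bp\|_1>B$. This can be checked without a query. Note that
\begin{equation}\label{eq:below}
\min_j\ v_j/p_j<\tau\qquad\text{for every admissible }\bp .
\end{equation}
Indeed, otherwise $\bp\le\bpi$, and so $\|\bp\|_1\le B$.

A \emph{priority order} is a permutation $\sigma$ of $[n]$, chosen by the algorithm. The \emph{worst item} at $\bp$ is the item $j$ that minimizes $(v_j/p_j,\sigma_j)$. Unless stated otherwise, $\sigma_j=j$.

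\begin{lemma}\label{lem:probe}
Let $\bp$ be rational and admissible, let $\sigma$ be a priority order, and let $f$ be the corresponding worst item. For any coloring $\chi:[n]\to\{-1,0,1\}$, one can construct from $\bp,\sigma,\chi$, in polynomial time, a comparison query whose answer is $\chi(f)$. Both price vectors in this query have unique optimal solutions.
\end{lemma}

\begin{proof}
Let $Q$ be a common denominator of the prices, so that $p_j\ge1/Q$. Choose an integer
\[
M>(n+1)^2\max\Big\{NQ,\ \frac1{\|\bp\|_1-B}\Big\},
\]
and define $s^0_j=p_j(M^2-M\sigma_j)$ and $s^1_j=s^0_j+\chi(j)$. Fix $\bs\in\{\bs^0,\bs^1\}$ and write $s_j=M^2p_j(1-\varepsilon_j)$. Then $|\varepsilon_j-\sigma_j/M|\le Q/M^2<1/(2M)$. Hence the $\varepsilon_j$ are strictly ordered in the same way as the $\sigma_j$, and
\[
0<\varepsilon_j<\frac{n+1}{M}<\frac1{NQ+1}.
\]

We claim that $f$ is the unique minimizer of $v_j/s_j$. Let $j\ne f$. If $v_j/p_j=v_f/p_f$, then $\varepsilon_f<\varepsilon_j$, which gives $v_f/s_f<v_j/s_j$. Otherwise, the quotient of $v_j/p_j$ by $v_f/p_f$ exceeds $1$ and is a ratio of integers in $[NQ]$. It is therefore at least $1+1/(NQ)>1/(1-\varepsilon_f)$, and again $v_f/s_f<v_j/s_j$.

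Next, $s_j>M^2/(2Q)>1$ for all $j$, and the choice of $M$ gives
\[
\|\bs\|_1-1\ \ge\ M^2\|\bp\|_1-n(n+1)M-1\ \ge\ M^2B .
\]
Put $E=B/(\|\bs\|_1-1)\le1/M^2$ and $\bq(\bs)=E\bs\in(0,1]^n$. The prices $\bq(\bs)$ sum to $B+E$. Item $f$ has strictly the least value-to-price ratio, and its price $Es_f$ exceeds $E$. Thus the unique optimal solution packs $f$ to the extent $1-1/s_f$ and packs all other items in full. Consequently,
\[
\mathcal O_{\bw}\big(\bq(\bs^1),\bq(\bs^0)\big)=\operatorname{sign}\Big(w_f\Big(\frac1{s^0_f}-\frac1{s^0_f+\chi(f)}\Big)\Big)=\chi(f).\qedhere
\]
\end{proof}

We call this query a \emph{probe at $\bp$}. All our queries are probes. If the worst item is known to lie in a set $C$, then repeatedly splitting the candidates into three nearly equal parts finds it with $\lceil\log_3|C|\rceil$ probes. We call this \emph{ternary search over $C$}.

We also use \emph{doubling search}: an unknown integer $t'\ge t$ can be found with $O(\log(2+t'-t))$ threshold tests, by trying $t+1,t+2,t+4,\dots$ and then bisecting. The next lemma bounds the total cost of these searches.

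\begin{lemma}\label{lem:gaps}
Let $h\le n$, and let $X_1\ge\dots\ge X_{h+1}\ge0$ satisfy $X_i\le7n^2/i$ for all $i\le h$. Then $\sum_{i=1}^h\log(2+X_i-X_{i+1})=O(n)$.
\end{lemma}

\begin{proof}
Let $G_i=X_i-X_{i+1}$. Summation by parts gives $\sum_{i\le h}i^2G_i\le\sum_{i\le h}(2i-1)X_i\le14n^3$. We have $2+G_i\le(n/i)^2(2+i^2G_i/n^2)$, and $\log(2+x)\le1+x$ for $x\ge0$. Therefore
\[
\sum_{i\le h}\log(2+G_i)\le2\log\frac{n^n}{n!}+\sum_{i\le h}\Big(1+\frac{i^2G_i}{n^2}\Big)\le2n\log e+15n.\qedhere
\]
\end{proof}

\subsection{Refining an Estimate of the Clearing Prices}\label{sec:refine}

An \emph{estimate} is a rational vector $\bu$ with $\bpi\le\bu\le\one$. An estimate either equals $\bpi$ or is admissible. Given $\bu$, we write $\rho_j=v_j/u_j$.

\begin{lemma}\label{lem:refine}
Given an estimate $\bu$ and a number $\Delta>0$ with $\frac1n\sum_j\ln(u_j/\pi_j)\le\Delta$, one can compute an estimate $\bu'\le e^{\Delta/n}\bpi$ using $n\log_3n+O(n)$ queries.
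\end{lemma}

\begin{proof}
If $\|\bu\|_1=B$, return $\bu$. Otherwise, find the worst item $a$ at $\bu$ by ternary search. Choose a rational $r$ with $\Delta/(6n)\le\ln r\le\Delta/(3n)$. The \emph{level} of item $j$ is
\[
\ell_j=\lfloor\log_r(\rho_j/\rho_a)\rfloor\ge0 .
\]
Initially we know only that $\ell_a=0$. For a set $A\ni a$ of items with known levels and an integer time $t\ge\max_{j\in A}\ell_j$, define
\[
p_j(A,t)=\begin{cases}u_jr^{\ell_j-t},& j\in A,\\ u_j,& j\notin A.\end{cases}
\]
Under these prices, item $a$ has value-to-price ratio exactly $\rho_ar^t$, and
\begin{equation}\label{eq:band}
\rho_ar^t\le \frac{v_j}{p_j(A,t)}<\rho_ar^{t+1}\qquad\text{for all }j\in A .
\end{equation}

Call such a time $t$ \emph{safe} for $A$ if $\bp(A,t)$ is admissible and $\ell_j\ge t$ for all $j\notin A$. By~\eqref{eq:band}, the second condition says that $a$ is the worst item at $\bp(A,t)$ when $\sigma_a=1$. So safety can be tested with at most one probe. If a time is unsafe, then so are all later times. Also, \eqref{eq:below} shows that every safe time satisfies $\rho_ar^t<\tau$, so only finitely many times are safe. We run Algorithm~\ref{alg:refine}.

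\begin{algorithm}[ht]
\caption{Refining an estimate}\label{alg:refine}
\begin{algorithmic}[1]
\State Set $A=\{a\}$ and $t=0$.
\Loop
\State By doubling search from $t$, replace $t$ with the largest time that is safe for $A$.
\If{$\bp(A,t+1)$ is not admissible}
\State \Return $\bu'$, where $u'_j=\min\{u_j,\ r\,p_j(A,t)\}$.
\EndIf
\State Find the worst item $j$ at $\bp(A,t+1)$ by ternary search. Record $\ell_j=t$ and add $j$ to $A$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Invariant.}
At the start of each iteration, the recorded levels are correct and $t$ is safe for $A$. This holds initially, since $\bp(\{a\},0)=\bu$. Suppose the last line is reached. Then $t$ is safe, and $t+1$ is unsafe although $\bp(A,t+1)$ is admissible. Hence some item outside $A$ has level $t$. The items outside $A$ of level $t$ are exactly those whose ratio under $\bp(A,t+1)$ is below $\rho_ar^{t+1}$, so the worst item $j$ is one of them. Adding $j$ to $A$ leaves $\bp(A,t)$ unchanged, and the invariant is preserved. Since $A$ grows, there are at most $n$ iterations.

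\medskip\noindent\textbf{Accuracy.}
Let $A$ and $T$ be the final set and time, and put $\lambda=\rho_ar^T$. We claim that
\begin{equation}\label{eq:lambda}
\lambda<\tau<\lambda r^2 .
\end{equation}
The first inequality holds because $T$ is safe. If $\tau\ge\lambda r^2$, then \eqref{eq:band} gives $p_j(A,T+1)>v_j/\tau\ge\pi_j$ for $j\in A$. The other prices are $u_j\ge\pi_j$. So $\bp(A,T+1)$ would be admissible, contrary to the stopping rule.

For $j\in A$, \eqref{eq:band} and \eqref{eq:lambda} give $r\,p_j(A,T)>v_j/\lambda>\pi_j$. For $j\notin A$, we have $u'_j=u_j$. Thus $\bu'$ is an estimate. Since $T$ is safe, every item satisfies $p_j(A,T)\le v_j/\lambda$. Therefore
\[
u'_j\le\min\{1,\ rv_j/\lambda\}\le\min\{1,\ r^3v_j/\tau\}\le r^3\pi_j\le e^{\Delta/n}\pi_j .
\]

\medskip\noindent\textbf{Query complexity.}
The ternary searches, including the one for $a$, use at most $n\lceil\log_3n\rceil$ probes. Let $0=t_1\le\dots\le t_h$ be the levels of the items of $A$ in order of insertion. Put $t_{h+1}=T$ and $X_i=T-t_i$. The $i$th doubling search uses $O(\log(2+X_i-X_{i+1}))$ probes. Each of the first $i$ inserted items has $\rho_j<\rho_ar^{t_i+1}$, and so
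\[
u_j/\pi_j\ge\tau/\rho_j>r^{X_i-1}.
\]
All the terms $\ln(u_j/\pi_j)$ are nonnegative, so the hypothesis yields $i(X_i-1)\ln r\le n\Delta$. Hence
\begin{equation}\label{eq:clock}
X_i\le1+6n^2/i\le7n^2/i\qquad\text{for all }i\le h .
\end{equation}
By Lemma~\ref{lem:gaps}, the doubling searches use $O(n)$ probes in total.
\end{proof}

\subsection{Recovering the Clearing Prices Exactly}\label{sec:exact}

For any estimate $\bu$ we have $\pi_j=\min\{u_j,v_j/\tau\}$. So $u_j>\pi_j$ exactly when $\rho_j<\tau$. Call these items \emph{overpriced}, and list them as $j_1,\dots,j_m$ in increasing order of $(\rho_j,j)$. Define
\[
Y_i=\|\bu\|_\infty\,(\rho_{j_m}-\rho_{j_i}),\qquad i\in[m].
\]
These numbers measure the remaining error in grid steps. The algorithm knows neither them nor the list.

\begin{lemma}\label{lem:exact}
Given an estimate $\bu$ and an integer $1\le k\le2n$ with $\sum_iY_i\le nk$, one can compute $\bpi$ using
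$n\log_3k+O(n+\log n\log N)$
queries, in time polynomial in $n$, $\log N$, and the bit lengths of $\bu$ and $B$.
\end{lemma}

\begin{proof}
If $\|\bu\|_1=B$, return $\bu$. Otherwise, $j_1$ is the worst item at $\bu$, and we find it by ternary search. The algorithm then proceeds in stages $i=1,\dots,m$. At the start of stage $i$, it knows $j_1,\dots,j_i$ and the integers
\[
z_j=v_j/g\quad(j\in R),\qquad\text{where } R=\{j_1,\dots,j_i\}\text{ and } g=\gcd\{v_j:j\in R\}.
\]
It does not know $g$. In the first stage, $z_{j_1}=1$.

Fix a stage. Put $\key(j)=(\rho_j/g,\,j)$ and $t_0=z_{j_i}/u_{j_i}$, so that $\key(j_i)=(t_0,j_i)$ is known. For $t\ge t_0$, define
\[
p_j(t)=\begin{cases}z_j/t,&j\in R,\\ u_j,&j\notin R,\end{cases}
\qquad\qquad
\theta=\frac{\sum_{j\in R}z_j}{B-\sum_{j\notin R}u_j},
\]
with $\theta=\infty$ if the denominator is not positive. Since $z_j/u_j\le t_0$ for $j\in R$, we have $\bp(t)\le\bu$. Under $\bp(t)$, all items of $R$ have ratio $gt$. The vector $\bp(t)$ is admissible if and only if $t<\theta$. Moreover, $\tau/g>t_0$, and $\bp(\tau/g)$ agrees with $\bpi$ except at $j_{i+1},\dots,j_m$, where it is larger. Hence
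\begin{equation}\label{eq:theta}
\theta=\tau/g\ \text{ and }\ \bp(\theta)=\bpi\quad\text{if }i=m,\qquad\qquad \theta>\tau/g\quad\text{if }i<m .
\end{equation}

\medskip\noindent\textbf{Step 1: deciding whether to stop.}
Choose a rational $t^*<\theta$ that exceeds every number below $\theta$ of the form $a/(a'u_j)$, with $a,a'\in[N]$ and $j\in[n]$. If $\theta=\infty$, take $t^*=1+N/\min_ju_j$. Otherwise, take $t^*=\theta-1/(2NQ_1Q_2)$, where $Q_1$ is the denominator of $\theta$ and $Q_2$ is a common denominator of $\bu$. This works because the numbers in question have denominators at most $NQ_2$. In particular, $t^*>t_0$.

If $i=m$, then by~\eqref{eq:theta} all items outside $R$ have $\rho_j\ge\tau>gt^*$, so the worst item at $\bp(t^*)$ lies in $R$. If $i<m$, let $s=j_{i+1}$, which has the least key outside $R$. Then $v_s/(gu_s)<\tau/g<\theta$, so $\rho_s<gt^*$, and the worst item at $\bp(t^*)$ is $s$. One probe distinguishes the two cases. In the first, we return $\bp(\theta)$. From now on assume the second.

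\medskip\noindent\textbf{Key tests.}
For any rational $t$ and any $h\in\{0,\dots,n\}$, at most one probe decides whether $\key(s)\le(t,h)$. The answer is no if $t<t_0$, and yes if $t\ge\theta$. Otherwise, probe at $\bp(t)$ with the following priority order: first the items outside $R$ of index at most $h$, then $R$, then the rest. The worst item lies outside $R$ exactly when $\rho_s<gt$, or when $\rho_s=gt$ and $s\le h$. This is the required condition.

\medskip\noindent\textbf{Step 2: identifying $s$.}
A \emph{mark} is a pair $(a/u_j,\,j)$ that exceeds $\key(j_i)$, where $j\notin R$ and $a$ is a positive integer. List the marks in increasing order as $\mu_1,\mu_2,\dots$. Using key tests, find the first $b\in\{k,2k,4k,\dots\}$ with $\key(s)\le\mu_b$. Let $C$ be the set of items that occur in $\mu_1,\dots,\mu_b$, so that $|C|\le b$.

If $g$ divides $v_s$, then $\key(s)$ is a mark, and hence $s\in C$. Run ternary search over $C$ at $\bp(t^*)$, coloring the items outside $C$ arbitrarily, and verify the result with one more probe. If this does not produce $s$, find $s$ by ternary search over $[n]$. This \emph{fallback} occurs only when $g$ does not divide $v_s$.

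\medskip\noindent\textbf{Step 3: recovering the scaled value of $s$.}
Let $\xi=v_s/g$. Its denominator in lowest terms is $d=g/\gcd(g,v_s)$, and
\[
0\le\xi-t_0u_s=u_s(\rho_s-\rho_{j_i})/g\le Y_i-Y_{i+1}.
\]
The key tests with $(y/u_s,0)$ and $(y/u_s,n)$ decide whether $\xi<y$ and whether $\xi\le y$, respectively. Rational search (Lemma~\ref{lem:rational} in the appendix) therefore finds $\xi$ with $O(\log(2+Y_i-Y_{i+1})+\log d)$ probes. The new greatest common divisor is $g/d$. We multiply each $z_j$ by $d$, set $z_s=d\xi$, and start stage $i+1$.

\medskip\noindent\textbf{Query complexity.}
The product of the numbers $d$ over all stages is at most $N$. So $\sum\log d\le\log N$, and there are at most $\log N$ fallbacks, which cost $O(\log n\log N)$ probes in total. The $Y_i$ are non-increasing, so $Y_i\le nk/i\le2n^2/i$. By Lemma~\ref{lem:gaps}, Steps 1 and 3 use $O(n+\log N)$ probes over all stages.

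For Step 2, let $X_i$ be the number of pairs $(a/u_j,j)$, with $j\in[n]$ and $a$ a positive integer, such that
\[
(\rho_{j_i},j_i)<(a/u_j,\,j)\le(\rho_{j_m},j_m).
\]
For a fixed $j$, the integer $a$ lies in an interval of length at most $Y_i$. Hence $X_i\le n(1+Y_i)\le2kn^2/i$. In stage $i$, multiplying first coordinates by $g$ maps the marks that are at most $\key(s)$ injectively to pairs counted by $X_i$ but not by $X_{i+1}$. If $b>k$, there are at least $b/2$ such marks. Thus $b\le\max\{k,\,2(X_i-X_{i+1})\}$. Apart from the fallback, Step 2 uses at most
\[
\log(b/k)+\lceil\log_3b\rceil+2=\log_3k+O\Big(\log\Big(2+\frac{X_i-X_{i+1}}k\Big)\Big)
\]
probes. Lemma~\ref{lem:gaps}, applied to the numbers $X_i/k$, bounds the sum over all stages by $n\log_3k+O(n)$.

Finally, $b=O(n^3)$, so the required marks can be listed explicitly. All other computations involve rationals of polynomial bit length.
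\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The last sentence of the theorem follows from Remark~\ref{rem:full}. We prove the query and time bounds in two cases.

\medskip\noindent\textbf{Case 1:} $cN\le n$.
Take $\bu=\one$ and $k=\lceil cN\rceil\le\min\{n,K\}$. The overpriced items have values below $\tau$, so
\[
Y_i=v_{j_m}\Big(1-\frac{v_{j_i}}{v_{j_m}}\Big)\le N(1-\pi_{j_i}).
\]
Hence $\sum_iY_i\le N(n-B)\le nk$. Also $N\le n/c\le n^2$. By Lemma~\ref{lem:exact}, we obtain $\bpi$ in polynomial time with $n\log_3K+O(n)$ queries.

\medskip\noindent\textbf{Case 2:} $cN>n$.
The coordinates of $\bpi$ have mean $B/n$ and are within a factor $N$ of each other. So $B/(nN)\le\pi_j\le NB/n$. With $u=\min\{1,NB/n\}$, the vector $u\one$ is therefore an estimate, and $y_j=\ln(u/\pi_j)$ lies in $[0,2\ln N]$. Using $y\le(1+y)(1-e^{-y})$ for $y\ge0$, we get
\[
\frac1n\sum_jy_j\le(1+2\ln N)\Big(1-\frac B{nu}\Big)\le\Delta_0,\qquad\text{where }\Delta_0=c\,\lceil1+2\log N\rceil .
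\]

Let $Z=N\Delta_0>n$, and let $L\ge1$ be the integer with $1<Z/n^L\le n$. Apply Lemma~\ref{lem:refine} $L$ times, with the parameters $\Delta_0,\Delta_0/n,\dots,\Delta_0/n^{L-1}$. This gives an estimate $\bu\le e^\Delta\bpi$, where $\Delta=\Delta_0/n^L\le n/N<1$.

Since $u_j\le e^\Delta v_j/\tau$, we have $\rho_j\ge\tau e^{-\Delta}$ and $\tau\|\bu\|_\infty\le e^\Delta N$. Therefore
\[
Y_i\le\tau\|\bu\|_\infty(1-e^{-\Delta})\le N(e^\Delta-1)\le2N\Delta=2Z/n^L .
\]
Lemma~\ref{lem:exact} now applies with $k=\lceil2Z/n^L\rceil\le\min\{2n,\,3Z/n^L\}$. The total number of queries is at most
\[
Ln\log_3n+n\log_3k+O(nL+\log n\log N)\ \le\ n\log_3Z+O(nL+\log n\log N).
\]
In the present case $N\le nK\le K^2$. Hence $Z=O(K\log K)$ and $L=O(\log K/\log n)$. Also $\log n\log N=O(n\log K/\log n)$. Substituting these estimates gives the stated bound.

It remains to bound the bit lengths. Every parameter passed to Lemma~\ref{lem:refine} lies between $1/N$ and $O(\log N)$, so each $r$ can be chosen with $O(\log(nN))$ bits. By~\eqref{eq:clock}, the final time of each refinement is $T=X_1\le7n^2$. So a refinement only multiplies coordinates by powers of $r$ with exponents of size $O(n^2)$. There are $L=O(\log N)$ refinements. All numbers therefore have polynomial bit length, and the algorithm runs in polynomial time. \qed

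\section{Matching Lower Bounds}

It is observed in~\cite{BBDM} that their lower bound depends only on the oracle having few possible answers. Counting instances directly gives the leading constant and the dependence on $B$.

\begin{theorem}\label{thm:lower}
Consider a randomized algorithm that makes at most $q$ queries and succeeds with probability at least $2/3$ on every instance.
\begin{enumerate}
\item[(i)] Fix any $0<B\le n-1$. If the algorithm computes $\bpi$ for all $\bv\in[N]^n$, then
\[q\ge(n-1)\log_3\max\{2,K/3\}-\tfrac12.\]
\item[(ii)] Let $N\ge n$. If the algorithm solves KCO, then $q\ge(n-1)\log_3\frac{N-1}{e}-\frac12$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that there are $H$ instances with the same capacity, no two of which share a correct output. Once its random bits are fixed, the algorithm has at most $3^q$ possible outputs. Averaging over the instances gives $3^q\ge2H/3$, and so $q\ge\log_3H-\frac12$.

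For part (i), we have $c=1-B/n$. Set $v_1=N$, and let the other values be arbitrary integers in $[(1-c)N,N]$. Each has $\lfloor cN\rfloor+1\ge K/3$ choices. All these vectors satisfy $\sum_jv_j/v_{\max}\ge(1-c)n=B$, and no two are proportional. By Remark~\ref{rem:full}, we may take $H\ge(K/3)^{n-1}$. Alternatively, consider all $\bv\in\{1,2\}^n$ with $v_1=1$. Since $\tau>v_{\min}$, the items of least clearing price are exactly those of value $1$. This gives $H=2^{n-1}$.

For part (ii), fix a positive $B\le(n-1)(1/N-\delta^2/n^2)$. Then every vector in $[N]^n$ with distinct coordinates is a KCO instance. Those with $v_1=N$ are pairwise non-proportional, and their number is
\[
(N-1)(N-2)\cdots(N-n+1)\ge\big((N-1)!\big)^{\frac{n-1}{N-1}}\ge\Big(\frac{N-1}e\Big)^{n-1}.\qedhere
\]
\end{proof}

Since $K\le N+2$, Theorems~\ref{thm:main} and~\ref{thm:lower} give the following.

\begin{corollary}\label{cor:tight}
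The following hold for both deterministic and randomized algorithms.
\begin{enumerate}
\item[(i)] For every $0<B\le n-1$, the query complexity of computing $\bpi$ is $\Theta(n\log K)$. It is $(1+o(1))\,n\log_3K$ as $\min\{n,K\}\to\infty$.
\item[(ii)] The query complexity of KCO, in the worst case over values and capacities, is $(1+o(1))\,n\log_3(1/\delta)$ as $n\to\infty$, uniformly over $\delta\le1/n$.
\end{enumerate}
\end{corollary}

\section{Packing Linear Programs using Comparison Oracle}\label{sec:packing}

In the packing model of~\cite{BBDM}, a vector $\mathbf b\in\mathbb R^m_{>0}$ is known. A query consists of two matrices in $[0,1]^{m\times n}$, and the oracle compares the optimal solutions of the two corresponding programs
\[
\max\{\bv^\top\bx:\ \bx\in[0,1]^n,\ \mathbf P\bx\le\mathbf b\}.
\]
Let $B=\min_ib_i$, assume $B<n$, and define $\tau$ and $\bpi$ using this capacity. We show that no choice of matrices reveals more than $\bpi$. Knapsack is the case $m=1$.

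\begin{proposition}\label{prop:only}
For every $\bv\in\mathbb R^n_{>0}$ and every $\mathbf P\in[0,1]^{m\times n}$, the objectives $\bv$ and $\bpi$ have the same set of optimal solutions. Each of these solutions has $x_j=1$ whenever $v_j\ge\tau$.
\end{proposition}

\begin{proof}
Let $\bx$ be optimal for $\bv$, and let $\by\ge0$ be optimal dual multipliers for the constraints $\mathbf P\bx\le\mathbf b$. Put $Y=\|\by\|_1$ and $a_j=(\mathbf P^\top\by)_j\le Y$. By complementary slackness, $\by^\top\mathbf b=\sum_ja_jx_j$. Moreover, $a_j\le v_j$ if $x_j>0$, and $a_j\ge v_j$ if $x_j<1$.

Suppose that $x_h<1$ for an item with $v_h\ge\tau$. Then $Y\ge a_h\ge\tau$, and
\[
BY\le\by^\top\mathbf b\le\sum_jx_j\min\{v_j,Y\}<\sum_j\min\{v_j,Y\}=YF(Y)\le BY .
\]
This contradiction proves the second claim.

The objective $\bpi$ has threshold $1$, and $\pi_j\ge1$ exactly when $v_j\ge\tau$. So the second claim, applied to both objectives, shows that all their optimal solutions lie in the face $\{x_j=1\text{ whenever }v_j\ge\tau\}$. On this face, $\bv^\top\bx-\tau\bpi^\top\bx$ is constant. The first claim follows.
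\end{proof}

Consequently, two value vectors with the same clearing prices produce the same answers, for any fixed $\bw$ and any tie-breaking rule that depends only on the set of optimal solutions. The greedy knapsack rule is of this kind, since it selects the lexicographically largest optimum in its fixed order of the items. The conclusion also holds for $\bw=\bv$, because optimal solutions differ only in coordinates where $v_j=\tau\pi_j$. In particular, if $B>\sum_jv_j/v_{\max}$, then $v_{\max}>\tau$, and replacing this value by any other number that is at least $\tau$ changes no answer.

\begin{theorem}
Theorem~\ref{thm:main} and Corollary~\ref{cor:tight} hold in the packing model, with $B=\min_ib_i$.
\end{theorem}

\begin{proof}
As in~\cite{BBDM}, place each queried price vector in a row of least capacity and set the other rows to zero. Our queries have unique optimal solutions, so the answers are those of the knapsack oracle. The proof of Theorem~\ref{thm:lower} uses only that each query has three possible answers, and applies unchanged.
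\end{proof}

\section{Fractional Knapsack using Noisy Comparisons}\label{sec:noise}

Fix a known constant $\nu<2/3$. Suppose that each answer is, independently, correct with probability $1-\nu$, and is otherwise uniform over the two wrong answers.

\begin{theorem}
For every $\gamma\in(0,1/2)$, the vector $\bpi$ can be computed with probability at least $1-\gamma$ using $O(n\log(nN/\gamma))$ noisy queries.
\end{theorem}

\begin{proof}
We use the following result of Feige, Raghavan, Peleg, and Upfal~\cite{FRPU}. If each threshold question about an unknown element of $[M]$ is answered wrongly with a fixed probability below $1/2$, independently, then $O(\log(M/\eta))$ questions find the element with probability at least $1-\eta$.

To ask a yes/no question about the worst item, probe with the colors $\pm1$, and replace an answer of $0$ by a fair coin. The result is wrong with probability $3\nu/4<1/2$. When a key test needs no query, we simulate the same error ourselves.

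Run the stages in the proof of Lemma~\ref{lem:exact} with $\bu=\one$, changing the searches as follows. Find $j_1$, and in each stage the worst item at $\bp(t^*)$, by noisy search for its index. This replaces the probes of Steps 1 and 2. In Step 3, use key tests in a noisy search for $\lceil2N^2\xi\rceil\in[2N^3]$. This integer determines $\xi$, since distinct fractions with denominators at most $N$ differ by at least $1/N^2$. The parameter $k$ is no longer used. If an error makes some step impossible to execute, abort.

There are at most $2n+1$ searches. Taking $\eta=\gamma/(2n+1)$ and applying a union bound completes the proof.
\end{proof}

KCO instances have $n\le N$. For them, $O(n\log(1/\delta))$ noisy queries thus give error probability at most $\delta$. This order is optimal by Theorem~\ref{thm:lower}.

\section{Conclusion and Future Work}

Comparison queries reveal exactly the clearing prices of a knapsack or packing instance. These prices can be computed deterministically while extracting, asymptotically, the full $\log 3$ bits from each query. The profit-maximization algorithm of~\cite{BBDM} uses the oracle only to recover the values, so the $B^2$ term disappears from its query bound as well.

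We have not determined the lower-order terms, the leading constant for a fixed number of items, or a matching lower bound for $n-1<B<n$. The best constant under noise and the number of adaptive rounds needed also remain open.

\appendix
\section{Searching for a Rational with Unknown Denominator}

The following is a standard form of rational search; see~\cite{KM,WV}. We include a proof of the version that we use.

\begin{lemma}\label{lem:rational}
Let $\xi$ be an unknown rational with denominator $d$ in lowest terms, and let $\xi_0\le\xi$ be a known rational. Then $\xi$ can be found using $O(\log(2+\xi-\xi_0)+\log d)$ three-way comparisons with chosen rationals, in time polynomial in the bit lengths of $\xi$ and $\xi_0$. No bound on $d$ is needed in advance.
\end{lemma}

\begin{proof}
Find $\lfloor\xi\rfloor$ by doubling search from $\lfloor\xi_0\rfloor$. Then proceed in rounds with $D=2,4,16,\dots$, squaring $D$ each time. In each round, bisect the current closed interval containing $\xi$ until its length is below $1/D^2$. Compute a fraction of least denominator in this interval, which takes polynomial time by continued fractions (see~\cite[Appendix A]{BBDM}). Compare it with $\xi$, and stop if they are equal.

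The interval contains at most one fraction with denominator at most $D$. So the search stops no later than the first round with $D\ge d$, in which $D\le\max\{2,d^2\}$. All the rounds together use $O(\log D)=O(1+\log d)$ comparisons.
\end{proof}

\end{document}
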